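# Analytic Strictly Pseudoconvex Functions Are Locally Convex Transformable on Almost All Flats up to Half the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avriel and Schaible proved that a regular pseudoconvex function is $r$-convex on every compact segment. We determine how far segments can be replaced by sets of higher dimension. A smooth pseudoconvex function of finite type in $n$ variables, in particular an analytic strictly pseudoconvex one, is $r$-convex on the compact convex subsets of almost every flat of dimension $k\le n/2$. We find the best bound for the Hausdorff dimension of the exceptional set when $2\le k\le n/2$. We then construct an analytic strictly pseudoconvex function that is convex transformable on no flat of dimension greater than $n/2$, and a $C^\infty$ strictly pseudoconvex function that is convex transformable on no plane.

## 1. Introduction

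A nonlinear program with linear equality constraints involves the objective function only on a flat, that is, an affine subspace. Such a program may become convex after a monotone change of scale even when no change of scale makes the objective convex on its whole domain. In this paper we ask how many constraints are needed for this to be the typical situation.

**Definition 1.** A differentiable function $f$ on an open convex set $C\subset R^n$ is *pseudoconvex* (pcx) if, for $x,x'\in C$,
$$(x'-x)^T\nabla f(x)\ge 0\ \Rightarrow\ f(x')\ge f(x).$$
It is *strictly pcx* if the last inequality is strict whenever $x'\neq x$. It is *convex transformable* if $G\circ f$ is convex for some strictly increasing $G$, and *$r$-convex*, where $r>0$, if $e^{rf}$ is convex.

No smoothness of $G$ is required in this definition.

The study of convex transformability goes back to de Finetti [6] and Fenchel [5]. Criteria for it were given by Kannai [8], Crouzeix [3], and Schaible and Zang [12]. Smooth functions that have convex level sets but admit no smooth convexifying transformation, even locally, appear in [1, Example 1] and in Krylov [9]. These criteria and examples concern a function on one given domain.

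The result closest to our subject is Proposition 3 of Avriel and Schaible [1]. They call $f$ regular if its restriction to any line is convex near each of its local minima; analytic functions are regular. They show that a regular function is pcx exactly when it is $r$-convex on every compact segment, with $r$ depending on the segment. Their example $x_2/x_1$ rules out a general extension to planes. That function, however, is constant along segments. We show that for analytic functions without this degeneracy an extension holds on almost all flats up to dimension $n/2$, and no further. We know of no earlier result of this kind for flats of dimension greater than one.

Section 2 proves the positive result. It covers smooth pcx functions of finite type, and it has a version for every smooth pcx function, with a loss measured by a contact index. Section 3 shows by rational and polynomial examples that the bound $n/2$ and our estimate of the exceptional set are sharp. Section 4 gives two strictly pcx functions for which transformability fails on every flat of the relevant dimensions. The first is analytic and fails above dimension $n/2$. The second is of class $C^\infty$ and fails already on planes.

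## 2. Convex transformability on flats of low dimension

From now on $n\ge2$, and $f$ is a smooth (that is, $C^\infty$) pcx function on an open convex set $C\subset R^n$. We use three standard facts [1, 10]:

- $f$ is quasiconvex;
- every critical point of $f$ is a global minimum;
- $z^T\nabla^2f(x)z\ge0$ whenever $z^T\nabla f(x)=0$.

Quasiconvexity implies that $f$ is strictly pcx if and only if it is constant on no segment.

A *$k$-flat* is a set $L=x+V$, where $V$ is a linear subspace of dimension $k$, called the direction of $L$. The $k$-flats meeting $C$ form a manifold of dimension $(k+1)(n-k)$. Null sets and Hausdorff dimension refer to this manifold. We write $f_L$ for the restriction of $f$ to $L\cap C$.

Following [1], we write $f_L\in H^s$ if for every $x\in L\cap C$ there is a number $r$ such that the extended Hessian
$$H(x;r)=\nabla^2f(x)+r\nabla f(x)\nabla f(x)^T$$
is positive definite on $V$. Put
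$$N(x)=\{z:\ z^T\nabla f(x)=0,\ \ z^T\nabla^2f(x)z=0\}.$$
This is the null space of a positive semidefinite form on $\nabla f(x)^\perp$, so it is a linear subspace.

The first proposition is known (Debreu [4] and [1, Propositions 8 and 9]). We include the short proof.

**Proposition 1.** *We have $f_L\in H^s$ if and only if $N(x)\cap V=\{0\}$ for all $x\in L\cap C$. In that case, on each compact convex subset of $L\cap C$, the function $f$ is $r$-convex for some $r$. If in addition the level sets $\{f_L\le y\}$ are compact for all $y\in R$, then $G\circ f_L$ has a positive definite Hessian for some smooth $G$ with $G'>0$.*

*Proof.* Necessity is clear. Assume the condition, and let $K\subset L\cap C$ be compact. Suppose that no $r$ makes $H(x;r)$ positive definite on $V$ for all $x\in K$. Then there are $x_j\in K$ and unit vectors $z_j\in V$ with $z_j^TH(x_j;j)z_j\le0$. Any limit point $(x,z)$ has $z\in N(x)\cap V$, a contradiction. So all large $r$ work on $K$. The Hessian of $e^{rf}$ is $re^{rf}H(x;r)$, which gives $r$-convexity.

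If the level sets are compact, let $\beta(y)$ be the infimum of the positive $r$ that work on $\{f_L\le y\}$. This function is finite and nondecreasing. Choose a smooth $\alpha>\beta$ and solve $G''=\alpha G'$ with $G'>0$. □

**Definition 2.** A vector $z$ is a *contact direction* at $x$ if all derivatives of positive order of $t\mapsto f(x+tz)$ vanish at $t=0$. The *contact index* $\ell=\ell(f)$ is the largest dimension of a linear subspace that consists of contact directions at some point of $C$. The function $f$ is of *finite type* if $\ell=0$.

For analytic $f$, the index $\ell$ is the largest dimension of a convex set on which $f$ is constant. Hence an analytic pcx function is of finite type exactly when it is strictly pcx. This is automatic if its level sets are compact, because an analytic function that is constant on a segment is constant on the whole intersection of the corresponding line with $C$.

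Where $\nabla f\ne0$, define
$$\nu(x)=\frac{\nabla f(x)}{\|\nabla f(x)\|},\qquad \Psi(x)=(f(x),\nu(x))\in R^{n+1}.$$
A vector $z$ lies in the kernel of $d\Psi(x)$ exactly when $z^T\nabla f(x)=0$ and $\nabla^2f(x)z$ is a multiple of $\nabla f(x)$. By semidefiniteness on $\nabla f(x)^\perp$, this means that
$$\ker d\Psi(x)=N(x).\tag{2.1}$$

Two familiar ideas lie behind the next result. The fibres of a degenerate Gauss map are linear (see Hartman and Nirenberg [7]), and on convex hypersurfaces contact with curves can be tested by lines (see McNeal [11] and Boas and Straube [2] for the complex setting).

**Proposition 2.** *Let $\gamma$ be a smooth curve in $C$ with $\gamma(0)=x$ and $\nabla f(x)\neq0$. If all derivatives of positive order of $\Psi\circ\gamma$ vanish at $0$, then $\gamma'(0)$ is a contact direction at $x$.*

*Proof.* Assume $x=0$ and $f(0)=0$, and put $\nu_0=\nu(0)$. Call a smooth function of $t$ negligible if it is $O(|t|^J)$ for every $J$. By hypothesis, $\nu(\gamma)-\nu_0$ and
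$$(f\circ\gamma)'=\|\nabla f(\gamma)\|\,\nu(\gamma)^T\gamma'$$
are negligible. Hence so are $\nu_0^T\gamma'$ and $\nu_0^T\gamma$. Write
$$\gamma(t)-(\nu_0^T\gamma(t))\nu_0=tz(t),$$
where $z$ is smooth, $z(t)\perp\nu_0$ and $z(0)=\gamma'(0)$. Then $f(tz(t))$ is negligible. Pseudoconvexity and quasiconvexity give
$$0\le f(\tau tz(t))\le f(tz(t)),\qquad 0\le\tau\le1 .$$

Let $P_j$ be the homogeneous term of degree $j$ in the Taylor series of $f$ at $0$. For each $J$ we obtain, uniformly in $\tau\in[0,1]$,
$$\sum_{j=1}^J\tau^jt^jP_j(z(t))=O(|t|^{J+1}).$$
The coefficients of a polynomial in $\tau$ of degree at most $J$ are bounded by a constant times its maximum modulus on $[0,1]$. Therefore $t^JP_J(z(t))=O(|t|^{J+1})$, and $P_J(z(0))=0$. □

We can now show that a large null space occurs only on a small set. Let
$$S_m=\{x\in C:\dim N(x)=m\}.$$

**Proposition 3.** *The set $S_m$ is covered by countably many smooth submanifolds of dimension at most $n-m+\ell$.*

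*Proof.* The critical points form a convex set on which $f$ is constant, so they lie in a flat of dimension at most $\ell$.

Let $M$ be a submanifold of $\{\nabla f\neq0\}$ of dimension $d>n-m+\ell$. We show that $M\cap S_m$ is covered by countably many submanifolds of $M$ of dimension $d-1$. Starting from $M=\{\nabla f\ne0\}$ and repeating this step as long as it applies proves the proposition.

By (2.1), at each point of $M\cap S_m$ the map $\Psi|_M$ has rank $j\le n-m$. Fix $j$. The points of rank $j$ are covered by countably many charts of $M$ with coordinates
$$(a_1,\dots,a_j,b_1,\dots,b_{d-j}),$$
in which $a_1,\dots,a_j$ are components of $\Psi$. At any point $x$ of rank $j$ in such a chart, the differentials of all components of $\Psi|_M$ are combinations of $da_1,\dots,da_j$. Thus $\partial\Psi/\partial b_i=0$ at $x$ for every $i$.

Some derivative of $\Psi$ of positive order in the variables $b$ is nonzero at $x$. Otherwise Proposition 2, applied to the straight lines in these coordinates, would give a space of contact directions of dimension $d-j>\ell$. Take a nonzero derivative of least positive order. Its order is at least two. Removing one differentiation yields a function $g$, a derivative of a component of $\Psi$, with $g(x)=0$ and $dg(x)\ne0$. So $x$ lies in the hypersurface $\{g=0,\ dg\ne0\}$ of the chart. There are only countably many such functions $g$. □

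**Proposition 4.** *Let $f$ be smooth and pcx with contact index $\ell$, and let $1\le\mu\le k\le n$. The set of $k$-flats $L$ such that*
$$\dim (N(x)\cap V)\ge\mu\quad\text{for some }x\in L\cap C$$
*has Hausdorff dimension at most*
$$k(n-k)+k+\ell-\mu.\tag{2.2}$$

*Proof.* Fix $m$, and treat the critical and the noncritical points of $S_m$ separately. At the former, $N(x)$ is the kernel of the differential of $\nabla f$. At the latter, it is the kernel of the differential of $\Psi$.

Near a point of either kind, choose $n-m$ components of the relevant map with independent differentials. Their common kernel $K(x)$ is an $m$-dimensional space depending smoothly on $x$. At nearby points of $S_m$ of the same kind it contains $N(x)$, and therefore equals $N(x)$.

By Proposition 3, it now suffices to estimate countably many sets of the form
$$\{x+V:\ x\in M,\ \dim(V\cap K(x))=\lambda\},\tag{2.3}$$
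where $M$ is a manifold of dimension at most $n-m+\ell$ and $\lambda\ge\mu$. If (2.3) is nonempty, the number $a=n-k-m+\lambda$ is the codimension of $V+K(x)$, so $a\geq0$.

For fixed $x$, a space $V$ in (2.3) is specified by $V\cap K(x)$ and by the quotient of $V$ by this intersection. Such spaces form a manifold of dimension
$$\lambda(m-\lambda)+(k-\lambda)(n-k)=k(n-k)-\lambda a.$$
Since $\lambda a\ge a$, the pairs $(x,V)$ form a manifold of dimension at most
$$n-m+\ell+k(n-k)-a=k(n-k)+k+\ell-\lambda .$$
The smooth map $(x,V)\mapsto x+V$ does not increase Hausdorff dimension. □

For $\mu=1$, the number (2.2) is smaller than $(k+1)(n-k)$ exactly when $2k\le n-\ell$. Combining this with Proposition 1 gives our main positive result.

**Proposition 5.** *Let $f$ be smooth and pcx with contact index $\ell$, and let $2k\le n-\ell$. Then $f_L\in H^s$ for all $k$-flats $L$ outside a null set of Hausdorff dimension at most $k(n-k)+k+\ell-1$.*

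*In particular, let $f$ be of finite type, for example analytic and strictly pcx, and let $k\le n/2$. Then, for almost every $k$-flat $L$, the function $f$ is $r$-convex on each compact convex subset of $L\cap C$, with $r$ depending on the subset. If $f$ also has compact level sets, then $f_L$ is convex transformable for almost every $L$.*

Thus, for an analytic pcx objective with compact level sets, almost every feasible program with at least $n/2$ linear equality constraints is a convex program after a change of scale.

Proposition 4 also gives information when $k>n/2$. For $f$ of finite type, almost every $k$-flat satisfies $\dim(N(x)\cap V)\le 2k-n$ at all points of $L\cap C$.

## 3. Sharpness of the dimension bounds

**Definition 3.** A point $x\in L\cap C$ is an *obstruction point* of $L=x+V$ if there are $z,w\in V$ with
$$z\in N(x),\qquad w^T\nabla f(x)\neq0,\qquad w^T\nabla^2f(x)z\ne0.$$
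A flat with an obstruction point is called *obstructed*.

At such a point no extended Hessian is positive semidefinite on $V$. This is the classical obstacle to smooth transformations with positive derivative [1, 5]. The next result, of the kind studied in [5, 8], shows that it excludes all other transformations too.

**Proposition 6.** *If $x$ is an obstruction point of $L$, then $f_L$ is not convex transformable on any convex neighborhood of $x$ in $L\cap C$.*

*Proof.* Scale $w$ so that $w^T\nabla f(x)=1$, and put $x_t=x+tw$. Near $0$, the function $h(t)=f(x_t)$ has a smooth inverse. Let $g=h^{-1}\circ f$, so that $g(x_t)=t$.

Suppose that $G\circ f_L$ is convex near $x$, with $G$ strictly increasing. Then $c=G\circ h$ is convex and strictly increasing near $0$, and $G\circ f=c\circ g$. By convexity, $c$ has a second order Taylor expansion at almost every $t$, and $c''$ is nonnegative and locally integrable. Moreover $c'$ is bounded below by a positive constant near $0$.

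Define
$$z_t=z-(z^T\nabla g(x_t))w,\qquad a(t)=z_t^T\nabla^2g(x_t)z_t,\qquad b(t)=w^T\nabla^2g(x_t)z_t .$$
These functions are smooth, with $a(0)=0$ and $b(0)\neq0$. We have $z_t^T\nabla g(x_t)=0$, $w^T\nabla g(x_t)=1$ and $w^T\nabla^2g(x_t)w=0$. Hence, for almost every small $t$, the quadratic part of the expansion of $c\circ g$ at $x_t$ in the directions $z_t,w$ has the matrix
$$\begin{pmatrix}c'(t)a(t)&c'(t)b(t)\\ c'(t)b(t)&c''(t)\end{pmatrix}.$$
This matrix must be positive semidefinite, so $a(t)c''(t)\ge c'(t)b(t)^2$. Since $a(t)=O(|t|)$, there is a $\delta>0$ with $c''(t)\ge\delta/|t|$ for almost all small $t$. This contradicts local integrability. □

All our examples are defined through their level sets. Subscripts on $\Phi$ denote partial derivatives.

**Proposition 7.** *Let $J$ be an open interval, and let $\Phi$ be smooth on $C\times J$. Assume that*

*(i) for each $x$, the function $\Phi(x,\cdot)$ has exactly one zero $f(x)$, and $\Phi_s<0$ there;*

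*(ii) for each $s$, the function $\Phi(\cdot,s)$ is convex and does not vanish identically on any segment.*

*Then $f$ is smooth and strictly pcx, and it is analytic if $\Phi$ is. Suppose further that, at $(x,f(x))$, the vector $\Phi_x$ is not orthogonal to $V$ and some $z\in V$ satisfies*
$$\Phi_{xx}z=0,\qquad z^T\Phi_x=0,\qquad z^T\Phi_{sx}\ne0.\tag{3.1}$$
*Then $x$ is an obstruction point of $x+V$.*

*Proof.* The implicit function theorem gives the regularity of $f$ and the identity $\Phi_x+\Phi_s\nabla f=0$. By (i), $\Phi(x,s)$ has the sign of $f(x)-s$.

Let $x'\neq x$ and $(x'-x)^T\nabla f(x)\ge0$. The convex function $t\mapsto\Phi(x+t(x'-x),f(x))$ vanishes at $0$ and has nonnegative derivative there. It is not identically zero on $[0,1]$, so it is positive at $1$. Thus $f(x')>f(x)$.

Finally, differentiate the identity in a direction $z$ satisfying (3.1). This gives
$$\nabla^2f(x)z=-\frac{z^T\Phi_{sx}}{\Phi_s}\,\nabla f(x),$$
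a nonzero multiple of $\nabla f(x)$. The conditions of Definition 3 follow. □

For the next proposition and Examples 1–3, fix $2\le k\le n$ and write
$$m=n-k+1,\qquad x=(u,v)\in R^m\times R^{k-1},\qquad t=u_1,\qquad \Sigma_0=\{u=0\}.$$
A direction is written correspondingly as $z=(\xi,\eta)$.

**Proposition 8.** *Let $\Phi$ satisfy (i) and (ii), and let $\Sigma$ be a nonempty relatively open subset of $\Sigma_0\cap C$. Suppose that at each $x\in\Sigma$ we have $\Phi_x\ne0$, and that there is an $m$-dimensional space $K_x$ on which the two equations in (3.1) hold while $z^T\Phi_{sx}$ is not identically zero.*

*(a) If $2k\le n$, the obstructed $k$-flats form a set of Hausdorff dimension at least $k(n-k)+k-1$.*

*(b) If $2k>n$, they form a set of positive measure. If, moreover, $\Sigma$ has full measure in $\Sigma_0$, then almost every $k$-flat is obstructed.*

*Proof.* Fix $x\in\Sigma$. The kernel $K_x'$ of $z\mapsto z^T\Phi_{sx}$ in $K_x$ has dimension $n-k$. Almost every $k$-dimensional space $V$ meets $K'_x$ only in $0$ and is not orthogonal to $\Phi_x$. Every such $V$ meets $K_x$ nontrivially, since $k+m=n+1$. By Proposition 7, $x$ is then an obstruction point of $x+V$.

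The set of pairs $(x,V)$ for which $x\in\Sigma$ is an obstruction point of $x+V$ is $\sigma$-compact. By Fubini's theorem it has full measure in the manifold of all pairs with $x\in\Sigma$, whose dimension is $k(n-k)+k-1$.

If $2k\le n$, almost every $V$ has $V\cap\Sigma_0=\{0\}$. At such pairs the map $(x,V)\mapsto x+V$ is an immersion, and hence locally preserves Hausdorff dimension. This proves (a).

If $2k>n$, almost every $V$ has $V+\Sigma_0=R^n$. The linear map $\Sigma_0\to R^n/V$ is then onto. It takes $\sigma$-compact sets of positive or full measure to sets of the same kind. Another application of Fubini's theorem proves (b). □

**Example 1** (a rational function with compact level sets). On $C=\{t>-1\}$ let
$$f(u,v)=\frac{\|v\|^2}{(1+t)^2}+\frac{\|u\|^4}{1+t},\qquad \Phi=\frac{\|v\|^2}{1+t}+\|u\|^4-s(1+t).$$
The first term of $\Phi$ is convex, and strictly convex in $v$. The second is strictly convex in $u$. So $\Phi$ is strictly convex in $x$, and (i) and (ii) hold.

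On $\{f\le s\}$ we have $\|u\|^4\le s(1+t)$. This bounds $u$ and keeps $t$ away from $-1$. Then $v$ is bounded as well, so the level sets are compact.

Let $\Sigma=\{u=0,\ v\ne0\}$ and $K_x=\{(\xi,\eta):\eta=\xi_1v\}$. On $\Sigma$ we have $s=\|v\|^2$, $\Phi_v=2v\neq0$, and
$$z^T\Phi_{xx}z=2\|\eta-\xi_1v\|^2,\qquad z^T\Phi_x=2v^T(\eta-\xi_1v),\qquad z^T\Phi_{sx}=-\xi_1.$$
Since $\Phi_{xx}$ is positive semidefinite, $\Phi_{xx}z=0$ on $K_x$. Thus Proposition 8 applies, with $\Sigma$ of full measure.

Pseudoconvex quadratic functions are convex transformable [1, Section 4], so they have no obstructed flats. The bound $n/2$ is nevertheless attained in degree four.

**Example 2** (a quartic on a ball). Write $v=(y,v')$ and $\eta=(\eta_1,\eta')$, where $v',\eta'\in R^{k-2}$. Put $q(t)=(1+t)(1+t^2)$ and
$$f=q(t)y+(1+t^2)\|v'\|^2+\|u\|^4,\qquad 
\Phi=\frac{f-s}{q(t)}=y+\frac{\|v'\|^2}{1+t}+\frac{\|u\|^4-s}{q(t)}.$$
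Since $1/q(t)=1-t+O(t^4)$, the Hessian in $u$ of the last term is
$$\nabla^2\|u\|^4+O(\|u\|^3+|s|\,\|u\|^2).$$
For a small $\delta>0$, this is at least $2\|u\|^2I$ when $\|u\|<\delta$ and $|s|<\delta$.

Take $J=(-\delta,\delta)$, and let $C$ be a ball about $0$ on which $\|u\|<\delta$ and $|f|<\delta$. Then $\Phi$ is $y$ plus a strictly convex function of $(u,v')$, so (i) and (ii) hold.

On $\Sigma=\Sigma_0\cap C$, define $K_x$ by $\eta'=\xi_1v'$ and $z^T\Phi_x=0$. The second equation determines $\eta_1$, because $\Phi_y=1$. On $K_x$ we have $\Phi_{xx}z=0$ and $z^T\Phi_{sx}=\xi_1$. Thus Proposition 8 applies.

**Example 3** (a polynomial on all of $R^n$). We first construct a polynomial in two variables $Y,t$. Let $W=1+Y^2$ and
$$p(Y,t)=\int_0^Y(1+\sigma^2)^3\,d\sigma-tW^2+t^2Y+50t^4Y.$$
The inequalities $|4tYW|\le \frac12W^3+8t^2$ and $7t^2\le\frac14+49t^4$ give
$$p_Y=W^3-4tYW+t^2+50t^4\ \ge\ \tfrac14W^3+t^4.\tag{3.2}$$
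So the equation $p(Y,t)=s$ has a unique solution $Y=R(s,t)$, and $R$ is analytic. Implicit differentiation gives $R_{tt}=-B/p_Y^3$, where
$$B=p_{tt}p_Y^2-2p_{tY}p_tp_Y+p_{YY}p_t^2 .$$
Modulo $t^2$, the three terms of $B$ are
$$2YW^6-16tY^2W^4,\qquad -8YW^6+t(4W^5+48Y^2W^4),\qquad 6YW^6-t(4W^5+32Y^2W^4).$$
Their sum is zero, so $t^2$ divides $B$.

Give the monomial $Y^at^b$ the weight $a/6+b/4$. Each derivative of $p$ that occurs in $B$ has only monomials of weight at most $1$. Hence $B/t^2$ has only monomials of weight at most $3$, and is bounded in modulus by a constant times $(W^3+t^4)^3$. By (3.2) there is a constant $A>0$ such that
$$|R_{tt}(s,t)|\le At^2\qquad\text{for all }s,t.$$

With the notation of Example 2, define on $R^n$
$$f=p\Big(y+\|v'\|^2+A\sum_i u_i^4,\ t\Big),\qquad \Phi=y+\|v'\|^2+A\sum_iu_i^4-R(s,t).$$
Here $\Phi_s=-1/p_Y<0$, and $\Phi$ is again $y$ plus a strictly convex function of $(u,v')$. So (i) and (ii) hold.

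At $u=0$, define $K_x$ by $\eta'=0$ and $z^T\Phi_x=0$. Then $\Phi_{xx}z=0$ on $K_x$. At such points $Y=y+\|v'\|^2$, $R_t=1/W$ and $R_s=1/W^3$, whence
$$z^T\Phi_{sx}=-R_{st}\,\xi_1=2Y\xi_1/W^5.$$
Proposition 8 applies with $\Sigma=\{u=0,\ Y\neq0\}$, which has full measure in $\Sigma_0$.

**Proposition 9.** *(a) For $2\le k\le n/2$, the bound $k(n-k)+k-1$ in Proposition 5 for functions of finite type is attained by each of Examples 1–3.*

*(b) Let $0\le\ell\le n-1$. The assertion "every analytic pcx function of $n$ variables with contact index $\ell$ is locally convex transformable on almost every $k$-flat" holds if and only if*
$$k\le\max\{1,\lfloor (n-\ell)/2\rfloor\}.$$

*Proof.* The three examples are analytic and strictly pcx, so (a) follows from Propositions 5 and 8.

In (b), sufficiency follows from Proposition 5 and, for $k=1$, from the result of [1] quoted in the introduction. For necessity, let $k\ge2$ and $2k>n'=n-\ell$.

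If $n'\ge2$, take Example 3 in $R^{n'}$ for the dimension $k'=\min\{k,n'\}$, and compose it with the projection $R^n\to R^{n'}$. The resulting function is pcx and has contact index $\ell$. The $k$-flats whose projections have dimension $k'$ form an open set of full measure, on which the induced map to the space of $k'$-flats is a submersion. So almost every $k$-flat projects onto an obstructed flat, and is itself obstructed.

If $n'=1$, take $f=x_2/x_1$ on $\{x_1>0\}\subset R^n$, which has contact index $n-1$. Almost every $k$-flat projects onto the $(x_1,x_2)$-plane. Any $z$ with $(z_1,z_2)=(x_1,x_2)$ satisfies $z^T\nabla f=0$ and $\nabla^2f\,z=-\nabla f$, so these flats are obstructed.

In both cases Proposition 6 completes the proof. □

## 4. Functions that are not convex transformable on any flat of a given dimension

Examples 1–3 depend on $k$, and they leave open the possibility that a well-chosen flat of large dimension is always good. We now exclude this possibility.

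**Example 4.** For $1\le i<n$ let $c_i(s)=n^{-1}(1+s^2)^{1/(4+i)}$, and put
$$\Phi(x,s)=x_n+\sum_{i<n}\Big[\tfrac12x_i^2+\cos\big(x_i-c_i(s)\big)\Big]-s .\tag{4.1}$$
Since $|c_i'|\le1/n$, we have $\Phi_s\le-1/n$ everywhere. Each bracket is strictly convex in $x_i$. By Proposition 7, the equation $\Phi(x,f(x))=0$ defines an analytic strictly pcx function $f$ on $R^n$.

**Proposition 10.** *For the function of Example 4, every flat of dimension $k>n/2$ is obstructed. Hence this function is convex transformable on no such flat.*

*Proof.* Let $s=f(x)$, and let $I\subset\{1,\dots,n-1\}$ be a set of indices such that
$$x_i-c_i(s)\in2\pi\mathbb Z\qquad(i\in I).\tag{4.2}$$
If $z_i=0$ for all $i<n$ outside $I$, then (4.1) gives
$$\Phi_{xx}z=0,\qquad z^T\Phi_x=z_n+\sum_{i\in I}x_iz_i,\qquad z^T\Phi_{sx}=\sum_{i\in I}c_i'(s)z_i.\tag{4.3}$$

For $j>i$, both $c_j/c_i$ and $c_j'/c_i'$ tend to $0$ as $s\to+\infty$. So every nontrivial linear combination of the $c_i$ tends to $+\infty$ or $-\infty$, and its derivative is nonzero for large $s$.

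Let $L$ be a $k$-flat with direction $V$, where $2k>n$. Let $e_n$ be the last coordinate vector.

*Case 1: $e_n\in V$.* Then $L=L'\times R$, where $L'\subset R^{n-1}$ is a flat whose direction $V'$ has dimension $k-1$. We seek $x'\in L'$, a number $s$ and a set $I$ satisfying (4.2), together with a vector $z'\in V'$ supported in $I$ such that $\sum c_i'(s)z_i'\ne0$.

If $k=n$, take $I=\{1\}$, $s=1$, $x_1'=c_1(1)$ and $z'=e_1$.

If $k<n$, choose a set $I_0$ of $k-1$ indices whose coordinates parametrize $L'$. Add one more index $j<n$ to form $I$. Only $n-1-k<k-1$ indices below $n$ lie outside $I$, so some nonzero $z'\in V'$ is supported in $I$. Let $x'(s)\in L'$ be determined by $x_i'(s)=c_i(s)$ for $i\in I_0$. Then $x_j'(s)-c_j(s)$ is a constant plus a nontrivial combination of the $c_i$. It therefore belongs to $2\pi\mathbb Z$ for arbitrarily large $s$. Take such an $s$ large enough that $\sum c_i'(s)z_i'\neq0$.

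In either situation, complete $x'$ to a point $x\in L$ with $\Phi(x,s)=0$, and complete $z'$ to a vector $z\in V$ with $z^T\Phi_x=0$. Then (3.1) holds by (4.3). Since $e_n^T\Phi_x=1$, Proposition 7 shows that $x$ is an obstruction point.

*Case 2: $e_n\notin V$.* Choose a set $I\subset\{1,\dots,n-1\}$ of $k$ indices whose coordinates parametrize $L$. The space
$$U=\{z\in V:\ z_i=0\text{ for all }i<n\text{ outside }I\}$$
has dimension at least $k-(n-1-k)\ge2$. Let $i_0$ be the least index in $I$ for which $z_{i_0}$ does not vanish identically on $U$. Choose $i_1\in I$ so that $z_{i_0}$ and $z_{i_1}$ are independent linear forms on $U$.

For a positive integer $q$, define $x(q,s)\in L$ by
$$x_{i_1}=c_{i_1}(s)+2\pi q,\qquad x_i=c_i(s)\quad(i\in I,\ i\ne i_1).$$
Since $c_i(s)=O(1+|s|^{2/5})$, we have
$$\Phi(x(q,s),s)=-s+O(q^2+|s|^{4/5}),$$
uniformly in $q$ and $s$. So this continuous function of $s$ has a zero $s_q$, and $s_q=O(q^2)$.

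It follows that $c_i(s_q)=o(q)$. Thus $x(q,s_q)=2\pi q\,d+o(q)$, where $d\in V$ has $d_{i_1}=1$ and $d_i=0$ for the other $i\in I$. Substitution in (4.1) now shows that $s_q\to+\infty$.

The point $x(q,s_q)$ satisfies (4.2) with $s=s_q$. By (4.3), as linear forms on $U$,
$$\frac{z^T\Phi_x}{2\pi q}\to z_{i_1},\qquad \frac{z^T\Phi_{sx}}{c_{i_0}'(s_q)}\to z_{i_0}\qquad(q\to\infty).$$
For large $q$ these two forms are independent. So $\Phi_x$ is not orthogonal to $V$, and some $z\in U$ satisfies (3.1). Proposition 7 again gives an obstruction point.

The last assertion follows from Proposition 6. □

It remains to examine the finite type hypothesis. If it is replaced by strict pseudoconvexity alone, the conclusion of Proposition 5 can fail on every plane, however large $n$ is.

**Example 5.** Let $\Omega\subset R$ be a dense open set of finite measure. Choose a smooth function $\psi$ with $\psi(0)=\psi'(0)=0$ whose second derivative is positive on $\Omega$ and zero elsewhere. Then $\psi$ is strictly convex. After multiplying it by a constant, we may assume that $\psi(\pm1)\geq1$, so that $\psi(t)\ge|t|-1$ for all $t$.

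Let $\theta_i(s)=\varepsilon e^{-is^2}$ for the indices $i=1,\dots,n$. Here $0<\varepsilon\le\frac12$ is so small that
$$2(|s|+n)\,|\theta_i'(s)|<1\qquad\text{for all }i,s.$$
Put
$$\Phi(x,s)=\sum_{i=1}^n\psi(x_i)-s-\theta(s)^Tx .$$
The inequality $\Phi(x,s)\le0$ implies
$$\sum_i|x_i|\le2(|s|+n).\tag{4.4}$$
Hence $\Phi_s=-1-\theta'(s)^Tx<0$ at every zero of $\Phi$. Also $\Phi(x,s)\to\mp\infty$ as $s\to\pm\infty$. So $\Phi(x,\cdot)$ has exactly one zero $f(x)$.

Since $\Phi$ is strictly convex in $x$, Proposition 7 shows that $f$ is smooth and strictly pcx on $R^n$. By (4.4) its level sets are compact.

**Proposition 11.** *For the function of Example 5, every plane is obstructed. Hence this function is convex transformable on no flat of dimension at least two.*

*Proof.* Let $L$ be a plane with direction $V$. Let $I$ be the set of indices $i$ for which $x_i$ is not constant on $L$, and put
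$$F=\{x\in L:\ x_i\notin\Omega\text{ for all }i\in I\}.$$
Choose $d\in V$ with $d_i\ne0$ for all $i\in I$. Every line in $L$ parallel to $d$ meets $L\setminus F$ in a set of finite length. So $F$ has positive area. At points of $F$ we have $\Phi_{xx}z=0$ for all $z\in V$.

Let $E$ be the closed set of points $x\in L$ at which the linear forms $z^T\Phi_x$ and $z^T\Phi_{sx}=-z^T\theta'(f(x))$ are dependent on $V$. We claim that $E$ has area zero.

The analytic function $d^T\theta'(s)$ is not identically zero. So, for all but countably many $s$, the projection of $\theta'(s)$ on $V$ is nonzero. Fix such an $s$. At a point of $E\cap\{f=s\}$ that is not critical for $f_L$, the gradient of $f_L$ is a positive or a negative multiple of this projection.

Each sign occurs at most once. Indeed, distinct points $x,x'$ on the same level satisfy
$$(x'-x)^T\nabla f(x)<0<(x'-x)^T\nabla f(x')$$
by strict pseudoconvexity, so the gradients of $f_L$ at these points cannot have the same direction.

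The function $f_L$ has at most one critical point, and near any other point it can be used as one of two coordinates. The claim now follows from Fubini's theorem.

Choose $x\in F\setminus E$. Then $\Phi_x$ is not orthogonal to $V$, and some $z\in V$ satisfies (3.1). Propositions 7 and 6 complete the proof. □

The following table collects the results. For each family it gives the largest $k$ such that every member is locally convex transformable on almost every $k$-flat, and the examples which show that $k$ cannot be increased.

| Family of pcx functions of $n\geq2$ variables | Largest $k$ | Failure for larger $k$ |
|---|---|---|
| Smooth, of finite type | $\lfloor n/2\rfloor$ | Every flat (Example 4) |
| Analytic, strictly pcx | $\lfloor n/2\rfloor$ | Every flat (Example 4) |
| Analytic, with compact level sets | $\lfloor n/2\rfloor$ | Almost every flat (Example 1) |
| Strictly pcx polynomials on $R^n$ | $\lfloor n/2\rfloor$ | Almost every flat (Example 3) |
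| Strictly pcx quartics on open convex sets | $\lfloor n/2\rfloor$ | A set of positive measure (Example 2) |
| Analytic, with contact index $\ell\le n-1$ | $\max\{1,\lfloor (n-\ell)/2\rfloor\}$ | Almost every flat (Proposition 9) |

For smooth strictly pcx functions, Example 5 rules out every $k\ge2$, even when the level sets are compact. We do not claim that this example is regular in the sense of [1]. We have not decided whether regularity together with strict pseudoconvexity can replace finite type in Proposition 5.
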